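# Self-adaptive algorithms without regularization: strong convergence, well-posedness and three redundant measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when regularization can be omitted from strongly convergent algorithms for proximal split feasibility problems. Suppose that the convex problem $\min\{f(x)+g_\lambda(Ax)\}$ in a Hilbert space has a unique solution and is ill-posed in the sense of Tikhonov. We construct a convex conic constraint on three linear measurements of arbitrarily small norm, already satisfied by the solution, after whose addition the forward-backward method and FISTA converge only weakly from a ball of starting points. For consistent problems, the same constraint defeats the self-adaptive CQ and split proximal algorithms under their usual step size conditions. Nothing else is assumed about $f$, $g$ or $A$. A transversal form of ill-posedness covers nonunique solutions, and it characterizes this failure when the solution set has nonempty relative interior. Consequently, the forward-backward method converges strongly for all solvable problems with a given penalty $f$ if and only if $f$ has the Kadec-Klee property at its points of subdifferentiability. The CQ algorithm converges strongly for all consistent problems over a given set $C$ if and only if $C$ is boundedly compact.

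**MSC:** 47J25; 49K40; 65K10; 90C25

**Keywords:** proximal split feasibility problem; self-adaptive algorithm; strong convergence; well-posedness; Kadec-Klee property

## 1 Introduction

Split feasibility problems [1, 2] model the recovery of an object from prior information and linear measurements. Their basic algorithms converge weakly, and many papers add a regularizing term to obtain convergence in norm. This paper is about the problems for which that term can be dropped.

Let $H_1,H_2$ be real Hilbert spaces and $A:H_1\to H_2$ be bounded and linear. Let $f$ on $H_1$ and $g$ on $H_2$ be proper, convex and lower semi-continuous. For $\lambda>0$, consider
$$\min_{x\in H_1}\ F(x):=f(x)+g_\lambda(Ax),\tag{1.1}$$
where $g_\lambda(y)=\min_v\{g(v)+\|y-v\|^2/(2\lambda)\}$. We always assume that the solution set $S$ is nonempty, and we put $\Phi=F-\min F$.

We call (1.1) *consistent* if the proximal split feasibility problem
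$$x\in\operatorname{argmin}f,\qquad Ax\in\operatorname{argmin}g\tag{1.2}$$
is solvable. Its solution set is then $S$. For indicator functions $f=\delta_C$ and $g=\delta_Q$, (1.2) is the split feasibility problem $x\in C$, $Ax\in Q$.

Write
$$h(x)=\tfrac12\|(I-\operatorname{prox}_{\lambda g})Ax\|^2,\qquad l(x)=\tfrac12\|(I-\operatorname{prox}_{\lambda f})x\|^2,\qquad V(x)=A^*(I-\operatorname{prox}_{\lambda g})Ax.$$
The CQ algorithm [2] is $x_{n+1}=P_C(x_n-\mu_nV(x_n))$, with $x_0\in C$ and a constant step in $(0,2/\|A\|^2)$. López et al. [3] removed the need to know $\|A\|$ by taking
$$\mu_n=\rho_n\frac{h(x_n)}{\|V(x_n)\|^2},\qquad \epsilon\le\rho_n\le4-\epsilon.\tag{1.3}$$
Moudafi and Thakur [4] extended this rule to (1.2) and proved weak convergence. Yao, Yao, Abdou and Cho [5] obtained strong convergence by adding a viscosity term with weights $\alpha_n\to0$. We study the following two unregularized schemes.

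**Self-adaptive scheme** (for consistent problems). A *run* is a sequence
$$x_{n+1}=\operatorname{prox}_{\nu_nf}\big(x_n-\mu_nV(x_n)\big)$$
such that, for some $\varepsilon\in(0,1]$ and all $n$,
$$\mu_n\ge\varepsilon,\qquad \mu_n\|V(x_n)\|^2\le(4-\varepsilon)h(x_n),\qquad \varepsilon\,l(x_n)\le h(x_n),\qquad 0<\nu_n\le\mu_n/\varepsilon.\tag{1.4}$$
A run that stops at a solution is continued as a constant sequence.

**Remark 1.1** Both versions of the CQ algorithm satisfy (1.4), with $l(x_n)=0$. The algorithm of [5] with $\alpha_n=0$ has $\nu_n=\lambda$ and, with all functions evaluated at $x_n$,
$$\mu_n=\rho_n\frac{h+l}{\|V\|^2+2l},\qquad \epsilon\le\rho_n\le\frac{4h}{h+l}-\epsilon.$$
This gives $\mu_n\ge\epsilon/(2\max\{1,\|A\|^2\})$, $\mu_n\|V\|^2\le(4-\epsilon)h$ and $\epsilon l\le2h$, and hence (1.4). In [4], $\operatorname{prox}_{\lambda f}$ is replaced by $\operatorname{prox}_{\lambda\mu_nf}$. The same conclusion holds, because
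$$\|x-\operatorname{prox}_{\lambda f}x\|\le\max\{1,1/\mu\}\,\|x-\operatorname{prox}_{\lambda\mu f}x\|.$$
For general $f$, the condition on $\rho_n$ is an assumption on the run, here as in [4, 5].

**Inertial scheme.** Let $\tau>0$ satisfy $\tau\|A\|^2\le\lambda$. Let $1=t_0\le t_1\le\cdots$ satisfy $t_n^2-t_n\le t_{n-1}^2$. Starting from $\zeta_0=x_0$, set
$$\begin{aligned}\xi_n&=(1-1/t_n)x_n+\zeta_n/t_n,\\ x_{n+1}&=\operatorname{prox}_{\tau f}\big(\xi_n-(\tau/\lambda)V(\xi_n)\big),\\ \zeta_{n+1}&=x_n+t_n(x_{n+1}-x_n).\end{aligned}\tag{1.5}$$
The choice $t_n\equiv1$ is the forward-backward method. The choice $t_n^2-t_n=t_{n-1}^2$ is FISTA [6].

Such methods can fail to converge strongly. Examples were built by Baillon [7] for subgradient flows, by Güler [8] for the proximal point method, and by Hundal [9] for alternating projections; see also [10, Remark 5.12]. Recently Bauschke and Tung gave examples for FISTA [11] and for the Cesàro means of alternating projections [12]. Each example uses an infinite-dimensional function or set designed for the purpose.

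The positive results are mainly of two kinds. The first uses a regularity or compactness property of the problem [13, 14, 15]. The second uses symmetry or linearity [16, 17] and applies even to ill-posed problems. One might therefore hope that many natural ill-posed problems need no regularization. Thus we ask:

*For which problems do the unregularized algorithms converge strongly, in a way that survives the addition of finitely many measurements?*

Two definitions make the question precise. Let $M$ be the closed linear span of $S-S$.

**Definition 1.2** Problem (1.1) is *transversally well-posed* if every bounded sequence $\{y_n\}$ for which $\Phi(y_n)\to0$ and $\{P_My_n\}$ converges strongly is itself strongly convergent. Otherwise it is *transversally ill-posed*.

If the solution is unique, then $M=\{0\}$ and, by convexity, this is Tikhonov well-posedness. For a solvable linear equation $Ax=b$, it means that $A$ has closed range.

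**Definition 1.3** Let $B$ be a bounded linear operator from $H_1$ into a Hilbert space, and let $Q'$ be closed and convex. The constraint $Bx\in Q'$ is *redundant* if $B(S)\subset Q'$. The *augmented problem* is (1.1) with $A$ replaced by $\tilde A=(A,B)$ and $g$ replaced by $(y,y')\mapsto g(y)+\delta_{Q'}(y')$.

The augmented problem has the same penalty $f$, solutions and optimal value, and
$$\tilde\Phi(x)=\Phi(x)+\frac1{2\lambda}\operatorname{dist}(Bx,Q')^2.$$
It is consistent, or a split feasibility problem, whenever the original problem is.

Our main result, Theorem 3.1, says that every transversally ill-posed problem has a redundant constraint in $\mathbb R^3$ that destroys strong convergence of both schemes. Theorem 3.2 gives the converse when $S$ has nonempty relative interior. For linear equations with nonclosed range, the CQ algorithm on the augmented problem fails on a set containing an open dense set of starting points (Theorem 3.3). We then characterize the penalties and constraint sets for which regularization is never needed.

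We use two classical ideas: leading an orbit through successive quarter circles, and separating the stages by rapidly decreasing weights [7, 9]. The new point is that three fixed functionals can steer all the rotations inside an arbitrary transversally ill-posed problem.

## 2 Preliminaries

We use standard facts about proximal mappings from [18]. We say that $S$ has *nonempty relative interior* if it contains a ball of its closed affine hull. This holds for singletons, finite-dimensional convex sets and closed affine subspaces.

**Lemma 2.1**

(a) *If (1.1) is transversally ill-posed, then there are $z\in S$, $a>0$, a sequence $\{y_n\}$ and an orthonormal sequence $\{e_n\}\subset M^\perp$ such that $\Phi(y_n)\to0$ and $\|y_n-z-2ae_n\|\to0$.*

(b) *Let $z\in S$, $v\in M^\perp$ and $R,\eta>0$. There is $\theta>0$ such that $|\langle v,x-z\rangle|\le\eta$ whenever $\|x-z\|\le R$ and $\Phi(x)\le\theta$.*

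*Proof* Every weak cluster point of a minimizing sequence lies in $S$. Part (b) follows by contradiction and weak compactness.

For (a), take a sequence $\{y_n\}$ that violates Definition 1.2. Its weak cluster points lie in $S$ and have the same projection onto $M$, so they coincide. Thus $y_n\rightharpoonup z\in S$ and $P_M(y_n-z)\to0$.

Along a subsequence, the weakly null vectors $d_n=P_{M^\perp}(y_n-z)$ satisfy $\|d_n\|\to2a>0$. Pass to a further subsequence along which the projection of each $d_n$ onto the span of its predecessors is shorter than $d_n$ and tends to zero. The Gram-Schmidt process gives $\{e_n\}$. □

The next lemma is a form of standard facts about Fejér monotone sequences [18, Chapter 5].

**Lemma 2.2** *Suppose that $b_n\ge0$ and that $E_n(s)=b_n+\|\zeta_n-s\|^2$ is nonincreasing in $n$ for every $s\in S$. Then $\langle\zeta_n,s-s'\rangle$ converges for all $s,s'\in S$. If $S$ has nonempty relative interior, then $\{P_M\zeta_n\}$ converges strongly.*

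*Proof* For the first claim, expand $E_n(s)-E_n(s')$. For the second, suppose that $s+v\in S$ for all $v\in M$ with $\|v\|\le r$. The inequalities $E_{n+1}(s+v)\le E_n(s+v)$ give
$$2r\|P_M(\zeta_{n+1}-\zeta_n)\|\le E_n(s)-E_{n+1}(s),$$
and the right side is summable. □

We next show that a self-adaptive step cannot move away from any point that is a much better approximate solution than the current iterate.

**Lemma 2.3** *Let $\{x_n\}$ be a run of the self-adaptive scheme with $\|x_0-z\|\le R$, where $z\in S$. Put $p_n=\operatorname{prox}_{\lambda f}x_n$ and $r_n=\Phi(p_n)+\|x_n-p_n\|$. Then $\|p_n-z\|\le\|x_n-z\|\le R$ and $r_n\to0$. Moreover, there is $c>0$, depending only on $\varepsilon,\lambda,\|A\|,R$, such that*
$$\Phi(w)\le c\,r_n^2\quad\Longrightarrow\quad\|x_{n+1}-w\|\le\|x_n-w\|.\tag{2.1}$$

*Proof* We may assume that $\min f=\min g=0$. Put $G=\lambda g_\lambda\circ A$. Then $\nabla G=V$, $h\le G$ and $\Phi=f+G/\lambda$. The convex function $\lambda g_\lambda$ has the nonexpansive gradient $U=I-\operatorname{prox}_{\lambda g}$. Hence, using Young's inequality in the second line,
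$$\begin{aligned}\langle V(x),x-w\rangle&\ge G(x)-G(w)+\tfrac12\|UAx-UAw\|^2\\&\ge G(x)+(1-\varepsilon/4)h(x)-(1+4/\varepsilon)G(w).\end{aligned}$$
Let $u_n=x_n-\mu_nV(x_n)$. By (1.4) and $h\le G$,
$$\|u_n-w\|^2\le\|x_n-w\|^2-\tfrac\varepsilon2\mu_nG(x_n)+\tfrac{10}\varepsilon\mu_nG(w).$$
The proximal inequality gives $\|x_{n+1}-w\|^2\le\|u_n-w\|^2+2\nu_nf(w)$. With $C_0=\max\{10\lambda,2\}/\varepsilon$, we obtain
$$\|x_{n+1}-w\|^2\le\|x_n-w\|^2-\mu_n\big(\tfrac\varepsilon2G(x_n)-C_0\Phi(w)\big).\tag{2.2}$$
Taking $w=z$ shows that $\|x_n-z\|\le R$ and $G(x_n)\to0$. Nonexpansiveness gives $\|p_n-z\|\le\|x_n-z\|$.

By (1.4), $\|x_n-p_n\|^2\le2G(x_n)/\varepsilon$. Since $(x_n-p_n)/\lambda\in\partial f(p_n)$, we have $f(p_n)\le R\|x_n-p_n\|/\lambda$. On the ball of radius $R$ about $z$, the function $G$ is $\|A\|^2R$-Lipschitz and at most $\|A\|^2R^2/2$. Together these bounds give $r_n\le C_1\sqrt{G(x_n)}$, with $C_1$ depending only on $\varepsilon,\lambda,\|A\|,R$. Thus $r_n\to0$, and (2.1) follows from (2.2). □

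**Lemma 2.4** *Let $\{x_n\}$ be a run of the inertial scheme with $\|x_0-z\|\le R$, where $z\in S$. Put $E_0(w)=\|x_0-w\|^2$ and*
$$E_n(w)=2\tau t_{n-1}^2\Phi(x_n)+\|\zeta_n-w\|^2\qquad(n\ge1).$$
*Then $\Phi(x_n)\to0$, and all $x_n$ and $\zeta_n$ lie within distance $R$ of $z$. For $0\le m<n$ and $w\in\operatorname{dom}f$:*

(a) $E_n(w)\le E_m(w)+2\tau n^2\Phi(w)$;

(b) $\min_{m<i\le n}\Phi(x_i)\le R^2/(2\tau(n-m))$;

(c) *$x_n$ lies within distance $2Rm/n$ of a convex combination of $\zeta_{m+1},\dots,\zeta_n$.*

*Proof* By [6, Lemma 2.3], for every $v$,
$$2\tau\big(F(x_{n+1})-F(v)\big)\le\|\xi_n-v\|^2-\|x_{n+1}-v\|^2.$$
Take $v=(1-1/t_n)x_n+w/t_n$, use convexity and multiply by $t_n^2$. This gives
$$E_{n+1}(w)\le E_n(w)-2\tau\omega_n\Phi(x_n)+2\tau t_n\Phi(w),\tag{2.3}$$
where $\omega_n=t_{n-1}^2-t_n^2+t_n\ge0$. The term with $\omega_n$ is absent for $n=0$.

From $(t_n-1)^2\le t_{n-1}^2$ we get $t_n\le n+1$, and (a) follows. Taking $w=z$ gives $\|\zeta_n-z\|\le R$ and
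$$t_{n-1}^2\Phi(x_n)+\sum_{m<i<n}\omega_i\Phi(x_i)\le\frac{R^2}{2\tau}.$$
The weights on the left sum to $t_m^2+\sum_{m<i<n}t_i\ge n-m$, which proves (b). If $t_n\to\infty$, the same inequality gives $\Phi(x_n)\to0$. Otherwise $\omega_n\to\lim t_n\ge1$, so $\sum_{n\ge1}\Phi(x_n)<\infty$.

Finally, $x_{i+1}=(1-1/t_i)x_i+\zeta_{i+1}/t_i$. Hence $x_n$ is a convex combination of $x_m,\zeta_{m+1},\dots,\zeta_n$ in which $x_m$ has weight $\prod_{i=m}^{n-1}(1-1/t_i)\le m/n$. This proves the bound on $x_n$ and (c). □

**Lemma 2.5** *Every run of either scheme converges weakly to a point of $S$. If $S$ has nonempty relative interior, then $\{P_Mx_n\}$ converges strongly.*

*Proof* Apply Lemma 2.2 to $\{x_n\}$ in the self-adaptive case and to $\{\zeta_n\}$ in the inertial case. In the latter case, Lemma 2.4(c) transfers both conclusions to $\{x_n\}$. The weak cluster points of $\{x_n\}$ lie in $S$. If $s,s'$ are two of them, the convergence of $\langle x_n,s-s'\rangle$ forces $s=s'$. □

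For FISTA, weak convergence and the idea of this argument are due to Jang and Ryu [19] and to Boţ, Fadili and Nguyen [20].

## 3 Main results

**Theorem 3.1** *Suppose that (1.1) is transversally ill-posed, and let $\sigma>0$. Then there exist*

- *a point $z\in S$ and a number $a>0$,*
- *a linear operator $B:H_1\to\mathbb R^3$ with $\|B\|=\sigma$ and $B(M)=\{0\}$,*
- *a closed convex cone $K\subset\mathbb R^3$,*
- *points $w_j\in\operatorname{dom}f$ with $w_j\rightharpoonup z$, $\Phi(w_j)\to0$, $\|w_j-z\|\to a$ and $\operatorname{dist}(w_j,S)\to a$,*

*with the following property. Augment the problem by the redundant constraint $B(x-z)\in K$. Apply either the inertial scheme or, if the problem is consistent, the self-adaptive scheme. For each $\delta>0$ there is $J_0$, which depends on the scheme only through $\tau$ or $\varepsilon$, such that every run satisfies*
$$\limsup_{n\to\infty}\operatorname{dist}(x_n,S)\ge a-\|x_0-w_J\|-\delta\qquad\text{for all }J\ge J_0.\tag{3.1}$$
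*For the forward-backward method, (3.1) also holds for the Cesàro means of the iterates.*

In particular, for large $J$, every run that starts within distance $a/2$ of $w_J$ converges weakly but not strongly.

*Proof* Take $z,a,\{y_n\},\{e_n\}$ from Lemma 2.1. After a translation we may assume that $z=0$, so $S\subset M$. Put $\chi=\sigma^2/(2\lambda)$.

**Step 1. A two-dimensional family of normals.** Divide the indices $j=1,2,\dots$ into consecutive blocks, with $2^k$ indices in block $k\ge1$. Put $\delta_k=\pi2^{-k-1}$. To the indices of block $k$ assign, in order, the angles $\phi_j=0,\delta_k,\dots,\pi/2-\delta_k$.

Let $c_i=2^{-i^2}$, and let $j$ belong to block $k$. As $s$ runs through $[k,k+1]$, the vector
$$\big(c_k(s-k),\ c_{k+1}(k+1-s)\big)$$
crosses the first quadrant, and its length is at least $c_{k+1}/2$. So for some $s_j\in[k,k+1]$ it equals $\ell_j(\sin\phi_j,\cos\phi_j)$, with $\ell_j\ge c_{k+1}/2$. Define
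$$\gamma_{ji}=\frac{c_i(i-s_j)}{\ell_j}\quad(i\ge1),\qquad L_j=\sum_{i\ge1}|\gamma_{ji}|.$$
Then
$$\gamma_{jk}=-\sin\phi_j,\qquad\gamma_{j,k+1}=\cos\phi_j,\qquad\gamma_{ji}\ge0\ \ (i>k),\qquad\sum_{i\ge k+2}\gamma_{ji}\le4^{-k}.\tag{3.2}$$
For the last inequality, note that $c_{k+1+m}/c_{k+1}\le2^{-(2k+3)m}$. The sum is therefore at most
$$2\sum_{m\ge1}(m+1)2^{-(2k+3)m}\le6\cdot2^{-2k-3}.$$

In Step 2 we shall choose a subsequence $v_i=e_{m_i}$, $i\ge0$, and numbers $1=\kappa_1\ge\kappa_2\ge\cdots>0$. The numbers defined so far do not depend on these choices. Given them, put
$$b_1=\sum_{i\ge1}c_iv_i,\qquad b_2=\sum_{i\ge1}ic_iv_i,\qquad q_j=\frac{b_2-s_jb_1}{\ell_j}=\sum_{i\ge1}\gamma_{ji}v_i,$$
and
$$D=\Big\{x:\Big\langle v_0+\frac{\kappa_j}{L_j}q_j,\,x\Big\rangle\ge0\ \text{ for all }j\Big\}.$$

All these normals lie in the three-dimensional space $Y=\operatorname{span}\{v_0,b_1,b_2\}\subset M^\perp$. Identify $Y$ isometrically with $\mathbb R^3$, and let $B=\sigma P_Y$ and $K=D\cap Y$. Then $\operatorname{dist}(Bx,K)=\sigma\operatorname{dist}(x,D)$, so
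$$\tilde\Phi=\Phi+\chi\operatorname{dist}(\cdot,D)^2.$$

**Step 2. Choice of the scales.** Start with $m_0=1$, $\kappa_1=1$ and $\theta_0=1/2$. Suppose that $v_0,\dots,v_{k-1}$ have been chosen. Treat the indices $j$ of block $k$ in order.

Given $\kappa_j$, use Lemma 2.1(b) to choose $0<\theta_j\le\theta_{j-1}^3$ such that
$$\frac{L_j}{\kappa_j}\Big(2\sqrt{\theta_j/\chi}+\sum_{i=0}^{k-1}|\langle v_i,x\rangle|\Big)\le a4^{-k}\quad\text{whenever }\|x\|\le3a,\ \Phi(x)\le\theta_j.\tag{3.3}$$
Then choose $\beta_j>0$ with $\beta_j+4\chi\beta_j^2\le\theta_j^5$, and put $\kappa_{j+1}=\min\{\kappa_j,\beta_j/a\}$.

Only after the whole block has been treated, choose $m_k>m_{k-1}$ such that
$$\Phi(y_n)\le\beta_j,\qquad\|y_n-2ae_n\|\le\beta_j\qquad(n\ge m_k,\ j\text{ in block }k).\tag{3.4}$$
This defines $v_k$. The construction is not circular, because (3.3) involves only $v_0,\dots,v_{k-1}$. Note that $\beta_j\le\theta_j\le2^{-j-1}$.

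**Step 3. The points $w_j$.** For $j$ in block $k$, put
$$u_j=\cos\phi_j\,v_k+\sin\phi_j\,v_{k+1},\qquad w_j=\tfrac12\big(\cos\phi_j\,y_{m_k}+\sin\phi_j\,y_{m_{k+1}}\big).$$
The point $w_j$ is a convex combination of $0$, $y_{m_k}$ and $y_{m_{k+1}}$. By (3.4),
$$\Phi(w_j)\le\beta_j,\qquad\|w_j-au_j\|\le\beta_j.$$
The $u_j$ are weakly null unit vectors in $M^\perp$, so the $w_j$ have the limit properties listed in the theorem.

We claim that $\langle q_i,u_j\rangle\ge0$ for $i\le j$. If $i$ lies in the same block as $j$, the inner product is $\sin(\phi_j-\phi_i)$. If $i$ lies in an earlier block, then $\gamma_{ik},\gamma_{i,k+1}\ge0$ by (3.2). This proves the claim.

For $i>j$ we have $(\kappa_i/L_i)\|q_i\|\le\kappa_{j+1}$. Together with the claim, this shows that $au_j+a\kappa_{j+1}v_0\in D$. Hence $\operatorname{dist}(w_j,D)\le2\beta_j$, and
$$\tilde\Phi(w_j)\le\theta_j^5.\tag{3.5}$$

**Step 4. Passing from $w_j$ to $w_{j+1}$.** Define the affine functions
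$$\Delta_j(x)=\|x-w_{j+1}\|^2-\|x-w_j\|^2.$$
They have a common Lipschitz constant $\Lambda$. We show that there are $\eta_j\ge0$ with $\sum_j\eta_j<\infty$ such that
$$\|x\|\le3a,\quad\tilde\Phi(x)\le\theta_j\quad\Longrightarrow\quad\Delta_j(x)\le\eta_j.\tag{3.6}$$

Let $j$ be in block $k$ and let $x$ be as in (3.6). We have $\operatorname{dist}(x,D)\le\sqrt{\theta_j/\chi}$, and the $j$th normal of $D$ has norm at most $2$. Therefore
$$\langle q_j,x\rangle\ge-\frac{L_j}{\kappa_j}\Big(2\sqrt{\theta_j/\chi}+|\langle v_0,x\rangle|\Big).$$
Put $u_j'=-\sin\phi_j\,v_k+\cos\phi_j\,v_{k+1}$. By (3.2),
$$u_j'=q_j-\sum_{1\le i<k}\gamma_{ji}v_i-\sum_{i\ge k+2}\gamma_{ji}v_i.$$
Since $|\gamma_{ji}|\le L_j/\kappa_j$, (3.3) controls the first two terms on the right, and (3.2) controls the third. Thus
$$\langle u_j',x\rangle\ge-a4^{-k}-3a4^{-k}=-4a4^{-k}.$$

We have $u_{j+1}=\cos\delta_k\,u_j+\sin\delta_k\,u_j'$, including at the end of a block. Hence
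$$\begin{aligned}\|x-au_{j+1}\|^2-\|x-au_j\|^2&=2a(1-\cos\delta_k)\langle u_j,x\rangle-2a\sin\delta_k\langle u_j',x\rangle\\&\le3a^2\delta_k^2+8a^2\delta_k4^{-k}.\end{aligned}$$
The sum of these bounds over block $k$ is $O(2^{-k})$. Replacing $au_j,au_{j+1}$ by $w_j,w_{j+1}$ adds at most $(8a+1)(\beta_j+\beta_{j+1})$. This proves (3.6).

**Step 5. The iterates follow the points $w_j$.** We may assume that $\|x_0-w_J\|\le a$, since otherwise (3.1) is trivial. For large $J$ we then have $\|x_0\|\le3a$. We apply Lemmas 2.3 and 2.4 to the augmented problem with $R=3a$. Below, $o(1)$ denotes a quantity that tends to zero as $J\to\infty$, uniformly in $j\ge J$ and in the run.

*Case 1. The self-adaptive scheme.* Take $J$ so large that $\theta_J^3\le c$. Put $N_{J-1}=0$ and
$$N_j=\min\{n:r_n\le\theta_j\}\qquad(j\ge J).$$
These numbers are finite and nondecreasing. For $n<N_j$, (3.5) gives $\tilde\Phi(w_j)\le cr_n^2$. By (2.1),
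$$\|x_{N_j}-w_j\|\le\|x_{N_{j-1}}-w_j\|.$$
Applying (3.6) to $p_{N_j}$ gives $\Delta_j(x_{N_j})\le\eta_j+\Lambda\theta_j$. Using the two inequalities alternately, we obtain
$$\|x_{N_j}-w_j\|^2\le\|x_0-w_J\|^2+\sum_{i\ge J}(\eta_i+\Lambda\theta_i).$$
Since $\operatorname{dist}(w_j,S)\ge a-\beta_j$, it follows that
$$\operatorname{dist}(x_{N_j},S)\ge a-\|x_0-w_J\|-o(1).$$

If $N_j\to\infty$, this is (3.1). Otherwise $N_j=N$ for all large $j$. Then $r_N=0$ and $x_N\in S$, so the right side above is nonpositive and (3.1) holds trivially.

*Case 2. The inertial scheme.* We construct integers $0=N_{J-1}<N_J<\cdots$ with $N_j\le\theta_j^{-2}$.

Suppose that $N_{j-1}$ is given, and put $m=2^jN_{j-1}$. Then $m\le\theta_{j-1}^{-3}\le\theta_j^{-1}$. By Lemma 2.4(b), there is an integer $T_j$ with
$$m<T_j\le m+\Big\lceil\frac{9a^2}{2\tau\theta_j}\Big\rceil,\qquad\tilde\Phi(x_{T_j})\le\theta_j.$$
If $J$ is large, then $T_j\le\theta_j^{-2}$. Lemma 2.4(a) and (3.5) now give
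$$E_n(w_j)\le E_{N_{j-1}}(w_j)+2\tau\theta_j\qquad(N_{j-1}<n\le T_j).\tag{3.7}$$

By Lemma 2.4(c), $x_{T_j}$ is within distance $6a2^{-j}$ of a convex combination $\bar\zeta_j$ of the points $\zeta_n$ with $N_{j-1}<n\le T_j$. By (3.6),
$$\Delta_j(\bar\zeta_j)\le\eta_j+6a\Lambda2^{-j}.$$
Since $\Delta_j$ is affine, one of these points $\zeta_n$ satisfies the same bound. Let $N_j$ be its index. Then
$$E_{N_j}(w_{j+1})=E_{N_j}(w_j)+\Delta_j(\zeta_{N_j})\le E_{N_{j-1}}(w_j)+2\tau\theta_j+\eta_j+6a\Lambda2^{-j}.$$

Summing over $j$ and using (3.7), we get
$$\|\zeta_n-w_j\|^2\le\|x_0-w_J\|^2+o(1)\qquad(N_{j-1}<n\le T_j).$$
The same bound holds for $\bar\zeta_j$. Hence $\|x_{T_j}-w_j\|\le\|x_0-w_J\|+o(1)$. Since $T_j\ge N_j\to\infty$, (3.1) follows.

If $t_n\equiv1$, then $\zeta_n=x_n$. The mean of $x_1,\dots,x_{T_j}$ is within distance $6a2^{-j}$ of the mean over $N_{j-1}<n\le T_j$, so it satisfies the same estimate. □

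**Theorem 3.2** *Suppose that $S$ has nonempty relative interior. The following are equivalent:*

(a) *Problem (1.1) is transversally well-posed.*

(b) *After the addition of any redundant constraint, every run of the inertial scheme converges strongly. In the consistent case, so does every run of the self-adaptive scheme.*

(c) *After the addition of any redundant constraint with $B:H_1\to\mathbb R^3$ and $\|B\|\le1$, the forward-backward method with $\tau=\lambda/(1+\|A\|^2)$ converges strongly from every starting point.*

*In (c), the method may be replaced by FISTA. For a consistent split feasibility problem, it may also be replaced by the CQ algorithm with the rule (1.3), $\rho_n\equiv2$ and starting points in $C$.*

*Proof* Assume (a). The augmented problem has the same solution set, and $\tilde\Phi\ge\Phi$. By Lemma 2.5, $\{P_Mx_n\}$ converges strongly. Apply Definition 1.2 to $\{x_n\}$ in the inertial case. In the self-adaptive case apply it to $\{p_n\}$, and recall that $x_n-p_n\to0$. This proves (b).

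Clearly (b) implies each version of (c). By Theorem 3.1, each version of (c) implies (a). □

For a solvable linear equation, the Landweber iteration converges strongly from every starting point. The next theorem shows how much three redundant measurements can change this.

**Theorem 3.3** *Suppose that the range of $A$ is not closed. There are $B:H_1\to\mathbb R^3$, of any prescribed positive norm, and a closed convex cone $K\subset\mathbb R^3$ with the following properties. For each $z\in H_1$, the split feasibility problem*
$$Ax=Az,\qquad B(x-z)\in K$$
*has solution set $z+\ker A$. Apply the CQ algorithm with a fixed step in $(0,2/\|\tilde A\|^2)$, or with (1.3) and a fixed sequence $\{\rho_n\}$. For each $z$, the set of starting points from which it converges strongly is nowhere dense. For each starting point, the set of $z$ for which it converges strongly is nowhere dense.*

*Proof* There are unit vectors $y_n\perp\ker A$ with $Ay_n\to0$. So the equation $Ax=0$ is transversally ill-posed, with $S=M=\ker A$. Take $B,K,a,w_j$ from Theorem 3.1 for this equation. Since $x_n-z$ is the run for the homogeneous problem started at $x_0-z$, it suffices to treat $z=0$.

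The displacement $x_{n+1}-x_n$ is a positively homogeneous function of $\tilde Ax_n$. This function is continuous at $\tilde Ax$ whenever $x\notin M$, because the denominator in (1.3) is then nonzero. In particular, the iteration commutes with positive dilations and with translations by $M$. We may therefore assume that $w_j\rightharpoonup0$. Since $Aw_j\to0$ and $B$ has finite rank, $\tilde Aw_j\to0$.

By (3.1) with $\delta=a/4$, no strongly convergent run can enter the open set
$$W=\{m+s(w_j+e):m\in M,\ s>0,\ j\ge J_0,\ \|e\|<a/2\}.$$

Let $\mathcal O$ be an open set containing a point $x_0$ from which the run converges strongly. Choose $s>0$ so that the ball of radius $2sa$ about $x_0$ lies in $\mathcal O$. Let $N$ be the first index with $\operatorname{dist}(x_N,M)<sa/4$.

Let $\{x_n'\}$ be the run from $x_0+sw_j+e$. Since $x_n\notin M$ for $n<N$, induction on $n\le N$ gives
$$x_n'-x_n-sw_j\to0\qquad\text{as }j\to\infty,\ e\to0.$$
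Thus, for one large $j$ and all small $e$, we have $x_0'\in\mathcal O$ and $x_N'\in W$. So every nonempty open set contains a nonempty open set from which no run converges strongly. □

We now fix the prior information and let the data vary. Recall that $f$ has the *Kadec-Klee property at $z$* if $y_n\rightharpoonup z$ and $f(y_n)\to f(z)$ imply $y_n\to z$. This is a familiar sufficient condition for strong convergence. It holds, for example, for the $\ell^1$ penalty studied in [15]. We show that it is also necessary.

**Corollary 3.4** *For given $f$ and $\lambda$, the following are equivalent:*

(a) *$f$ has the Kadec-Klee property at every $z$ with $\partial f(z)\ne\emptyset$.*

(b) *For all $H_2$, $A$ and $g$ such that (1.1) is solvable, every run of the inertial scheme converges strongly.*

*If (a) fails, there is a single problem with penalty $f$ and compact $A$ on which each admissible choice of $\tau$ and $\{t_n\}$ fails to give strong convergence from a ball of starting points.*

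*Proof* Assume (a). We have $x_n\rightharpoonup z\in S$ and $F(x_n)\to F(z)$. Both terms of $F$ are weakly lower semi-continuous, so $f(x_n)\to f(z)$. Since $-V(z)/\lambda\in\partial f(z)$, it follows that $x_n\to z$.

Conversely, let $p\in\partial f(z)$, $y_n\rightharpoonup z$, $f(y_n)\to f(z)$ and $y_n\not\to z$. The closed span $H_0$ of the vectors $y_n-z$ is separable, so there is a compact operator $T$ on $H_1$ with kernel $H_0^\perp$. Put
$$Ax=(Tx,\langle p,x\rangle),\qquad g(y,s)=\delta_{\{Tz\}}(y)-s.$$
Then $z\in S$ and
$$\Phi(x)=f(x)-f(z)-\langle p,x-z\rangle+\frac1{2\lambda}\|T(x-z)\|^2.$$
Hence $M\subset H_0^\perp$, the sequence $\{P_My_n\}$ is constant, and $\Phi(y_n)\to0$. The problem is transversally ill-posed, and Theorem 3.1 applies. The augmented operator is still compact. □

Call $z\in C$ a *point of continuity* of $C$ if every sequence in $C$ that converges weakly to $z$ converges strongly. Call $z$ *determined by $m$ measurements* if $C\cap(z+\ker T)=\{z\}$ for some bounded linear $T:H_1\to\mathbb R^m$.

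**Corollary 3.5** *Let $C$ be nonempty, closed and convex. Consider the CQ algorithm with an admissible constant step or with the rule (1.3), started anywhere in $C$.*

(a) *It converges strongly for all consistent split feasibility problems over $C$ if and only if $C$ is boundedly compact. Otherwise it fails for some compact operator and some set $Q$ of dimension at most three.*

(b) *It converges strongly for all uniquely solvable problems over $C$ with $\dim H_2<\infty$ if and only if every point of $C$ determined by finitely many measurements is a point of continuity. If a point determined by $m$ measurements is not a point of continuity, failure occurs with $H_2=\mathbb R^{m+3}$.*

*Proof* The set $C$ is boundedly compact exactly when all its points are points of continuity. So sufficiency in (a) follows from Lemma 2.5. For necessity, use the preceding construction with $f=\delta_C$ and $p=0$, omitting the scalar component. Theorem 3.1 gives failure for the operator $(T,B)$ and the set $\{Tz\}\times(Bz+K)$.

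In (b), a unique solution is determined by $A$, so Lemma 2.5 again gives sufficiency. If $z$ is determined by $T$ and is not a point of continuity, then the problem $x\in C$, $Tx=Tz$ is uniquely solvable and ill-posed. Apply Theorem 3.1. □

**Remark 3.6** Let $A=I$, and let $C$ and $Q$ be closed subspaces whose sum is not closed. There are unit vectors $y_n\in C\cap(C\cap Q)^\perp$ with $\operatorname{dist}(y_n,Q)\to0$, so the problem is transversally ill-posed. Theorem 3.1 with $\sigma=1$ and $\mu_n=1/2$ gives a closed convex cone $D$, containing a subspace of codimension three, for which
$$x_{n+1}=P_C\big(\tfrac12P_Qx_n+\tfrac12P_Dx_n\big)$$
has orbits that converge only weakly. Thus Hundal's phenomenon needs only a three-dimensional nonlinearity.

**Remark 3.7** Theorem 3.1 concerns the augmented problem. On the original problem the algorithms may converge strongly, as they do in the linear case [17]. The added set $K$ is a cone rather than a point, so our results do not address the conjecture on affine constraints discussed in [13, 21]. We do not know whether two measurements would suffice in place of three.
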